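# One Bit per Client Attains the Exact Error Floor and Breakdown Point of Locally Private, Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local privacy forces a federated learning (FL) server to amplify weak signals, and this also amplifies Byzantine messages. Lan, Xiao, and Zhang gave a convergence bound for a private scheme that uploads one bit per coordinate in every round. Their bound retains an error proportional to the Byzantine fraction $\beta$. This paper determines the unavoidable error exactly. Suppose that the mean squared local gradient is at most $G^2+B^2\|\nabla F\|^2$ and that each client's entire conversation is $(\epsilon,\delta)$-locally private. Put $\kappa=(e^\epsilon-1+2\delta)/(e^\epsilon+1)$. As the number of clients grows, the breakdown point of smooth non-convex FL is $\kappa/(\kappa+B^2)$. Below it, the minimax squared gradient norm tends to
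$$\frac{\beta G^2}{\kappa(1-\beta)-\beta B^2}$$
in every dimension, provided that the Lipschitz constant and the initial gap exceed explicit thresholds. The converse covers fully interactive protocols with unlimited communication. The matching scheme, SteBit, needs at most one bit from each client during the whole of training and does not know $G$ or $B$. We give a finite-sample convergence bound for SteBit, extend it to personalized models, and show that its cost in clients depends nearly optimally on dimension, heterogeneity, and small pure-privacy budgets.

**Index Terms**—Breakdown point, Byzantine robustness, federated learning, local differential privacy, minimax optimality, one-bit transmission.

## I. Introduction

Federated learning (FL) trains a model on data that remain on the clients' devices [2]. In a large deployment, the server and the clients have little reason to trust each other, and the uplink is narrow.

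The first difficulty is the combination of **data heterogeneity** and **Byzantine attacks**. A client with unusual data resembles an attacker, so training generally stalls at an error floor. Beyond a critical fraction of attackers, called the breakdown point, bounds on heterogeneity no longer control the error [4].

The second difficulty is **privacy leakage**. Randomizing the uploads protects the clients, but an attacker can skip the randomization and gain a disproportionate influence [5]. Limits on **communication overhead** further reduce what the server can learn about each sender.

Lan, Xiao, and Zhang [1] address these issues together with PRoBit+. Each of $M$ clients uploads $d$ bits per round, and privacy is guaranteed per record and per round. Under $B$-dissimilarity, their main result [1, Thm. 4] bounds the average squared gradient norm by
$$\frac1\rho\left(\frac{F(w_0)-F^\star}{T}+2L_0\Big(\sqrt2\,\beta\|\zeta\|+\sqrt{\tfrac{\Delta_1}{M}\big(1+\tfrac1\epsilon\big)d\|\zeta\|}\Big)\right).$$
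Here $\zeta$ is a quantization margin, $\Delta_1$ is a sensitivity, and $\rho$ is a constant that must be positive. The term $\beta\|\zeta\|$ remains however large $T$ and $M$ are.

This paper asks how much of this error is necessary. Our contributions are as follows.

- We propose SteBit (**Ste**reographic **Bit** aggregation). A client maps its update to a sphere and reports one randomized sign. A geometric inequality converts the corrupted average into a descent direction without losing a constant factor.
- We prove a convergence bound with no heterogeneity assumption (Theorem 4). Under the dissimilarity assumption of [1], it has no Byzantine floor whenever $\beta<\kappa/(\kappa+B^2)$. Each client uploads at most one bit in total, and privacy covers its whole dataset over the whole run.
- We prove a converse for all interactive locally private protocols. It matches both the floor and the breakdown point, including their constants (Theorem 5). We also bound the required number of clients from below (Theorem 6).

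Section II reviews earlier work, and Section III sets up the model. Section IV describes SteBit, Section V analyzes it, and Section VI concludes.

## II. Related Work

**Quantization in FL**

Sign-based methods limit an attacker's influence on each coordinate [6]. Stochastic versions accommodate heterogeneous data and per-round privacy [1], [7], [8]. The exact robustness coefficient of majority vote on sign vectors was recently computed in [9].

SteBit instead uses one bit for the entire vector. Adding a coordinate so that sign measurements retain magnitude information is an idea from one-bit compressed sensing [10]. Our lifting is the inverse stereographic projection, whose components are, up to scaling, the classical Cauchy location and scale scores [11].

**Differential Privacy**

Our randomizer on the sphere is the public-coin form of the hemisphere mechanism of Duchi, Jordan, and Wainwright [13], which builds on randomized response [12]. The closest earlier work is by Cheu, Smith, and Ullman [5]. For non-interactive estimation of the mean of unit-norm vectors, they bound the error due to manipulation between $\Omega(\beta/\epsilon)$ and $\widetilde O(\beta/\epsilon)$. For scalar data with a bounded second moment, a squared error of order $\beta/\epsilon$ is known from [14].

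The order $\beta/\epsilon$ is therefore not new. Our contribution is the exact value for non-convex training in any dimension, attained without knowledge of the heterogeneity. Our converse follows [5] in reducing a private mechanism to a binary one [15]. Interactive forms of this reduction are due to Lyu [16] and to Vadhan and Zhang [17].

**Byzantine-robustness in Heterogeneous FL**

Without privacy, Allouah et al. [4] show that the breakdown point is at most $1/(1+B^2)$ in our notation, and they give order-matching error bounds. Our hard losses adapt their use of quadratics with different curvatures. Record-level local privacy for strongly convex losses is studied in [18].

For non-convex losses under local privacy, Islamov et al. [19] allow unbounded stochastic gradients. Their bound contains a term of order $\sqrt{\beta d}/\epsilon$ that does not decrease with $M$. With a trusted server, Xiang et al. [20] obtain a floor of order $\beta G^2$ under user-level privacy. Secrets shared among clients can substitute for that trust [21].

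These works use full-precision uploads and give rates up to constant or logarithmic factors. To our knowledge, neither the exact floor nor the exact breakdown point under local privacy was previously known.

## III. System Model

### A. FL Preliminaries

There are $M$ clients. An unknown set $\mathcal B$ of at most $\beta M$ of them is Byzantine, where $\beta\in[0,1)$ is known. The other $R$ clients form the regular set $\mathcal R$. Regular client $m$ has a loss $f_m:\mathbb R^d\to\mathbb R$. Define
$$F(w)=\frac1R\sum_{m\in\mathcal R}f_m(w),\qquad S(w)=\frac1R\sum_{m\in\mathcal R}\|\nabla f_m(w)\|^2 .$$

The losses and the set $\mathcal B$ are fixed before any randomness is drawn. The Byzantine clients may collude, and their messages may depend on all data and all random choices, including future ones.

**Assumption 1.** Each $f_m$ is differentiable with $\|\nabla f_m\|\le L_0$. The gradient of $F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$. The constants $L_0,L,\Delta$ are positive.

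**Assumption 2.** For some $G\ge0$ and $B\ge1$, we have $S(w)\le G^2+B^2\|\nabla F(w)\|^2$ for all $w$.

The case $G=0$ is the $B$-dissimilarity of [1], [3]. Those papers impose it only away from stationary points, a variant covered by Corollary 1.

### B. Model Regularization

Given a model $w$, a regular client computes a direction $g^m(w)$. We require it to be a deterministic function of $w$ and the client's data such that, for some $\nu\in[0,1]$,
$$\|g^m(w)-\nabla f_m(w)\|\le\nu\|\nabla f_m(w)\|. \tag{1}$$
Exact gradients have $\nu=0$.

In the personalized framework of [1], [3], the client approximately minimizes $H_m(v;w)=f_m(v)+\frac\lambda2\|v-w\|^2$ over $v$. Its model $w^m$ is *$\gamma$-inexact* if $\|\nabla_v H_m(w^m;w)\|\le\gamma\|\nabla f_m(w)\|$. The following standard estimates [3], [22] are proved in Appendix A.

**Lemma 1.** Let $f_m$ be $L$-smooth and $L_0$-Lipschitz. Suppose that $f_m+\frac{L_-}2\|\cdot\|^2$ is convex and that $\bar\lambda=\lambda-L_->0$. Put $g^m(w)=\lambda(w-w^m)$, where $w^m$ is $\gamma$-inexact.

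1. Inequality (1) holds with $\nu=\gamma+L(1+\gamma)/\bar\lambda$.
2. The personalized loss $\tilde f_m(w)=\min_vH_m(v;w)$ is $L_0$-Lipschitz and $(\lambda L/\bar\lambda)$-smooth. With $\tilde f_m$ in place of $f_m$, inequality (1) holds with $\nu=\gamma(\lambda+L)/\bar\lambda$.

Our upper bounds thus apply both to $F$ and to the personalized objective $\frac1R\sum_m\tilde f_m$. In the second case, the assumptions refer to the losses $\tilde f_m$.

### C. Private Transmission

A *protocol* consists of a fixed finite number of exchanges. In each, the server sends every client a finite string and receives a finite, possibly empty, reply. Public randomness is allowed. Regular clients have independent private coins, share no secrets, and communicate only with the server.

**Definition 1.** Let $\epsilon>0$ and $\delta\in[0,1]$. A protocol is *$(\epsilon,\delta)$-locally private* if
$$\mathbb P_f(\mathcal O)\le e^\epsilon\,\mathbb P_{f'}(\mathcal O)+\delta$$
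for every client, every value of the public randomness, every adaptive rule for querying that client, all losses $f,f'$ it might hold, and every set $\mathcal O$ of complete conversations.

Two quantities govern our results:
$$\kappa=\frac{e^\epsilon-1+2\delta}{e^\epsilon+1},\qquad \eta=\frac{\beta}{(1-\beta)\kappa}. \tag{2}$$
For pure privacy, $\kappa=\tanh(\epsilon/2)$. We assume $\eta<1$ whenever SteBit is run, which implies $\beta<1/2$.

## IV. FL Training Scheme with SteBit

The scheme takes a number of iterations $T$ and three tolerances $s,\xi,\sigma\in(0,1]$.

### A. Bit Compressor

For a scale $b>0$, define the unit vector
$$\Phi_b(x)=\frac{\big(2bx,\ \|x\|^2-b^2\big)}{\|x\|^2+b^2}\in\mathbb R^{d+1}.$$
A client receives $(w,b)$ and is assigned a fresh public vector $u^m\sim\mathcal N(0,I_{d+1})$. It privately draws $\chi^m\in\{\pm1\}$ with mean $\kappa$ and uploads
$$c^m=\chi^m\operatorname{sign}\big\langle u^m,\Phi_b(g^m(w))\big\rangle, \tag{3}$$
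where $\operatorname{sign}0=1$. The server reads a missing or malformed reply as $+1$.

### B. Aggregation with Scale Search

Let $\mathbf e=(0,\dots,0,1)\in\mathbb R^{d+1}$. In a *poll* at $(w,b)$, the server collects (3) from a cohort of $n$ clients and computes
$$\hat z=\mathbf e+\frac{\sqrt{\pi/2}}{(1-\beta)\kappa n}\sum_{m\in\text{cohort}}c^mu^m. \tag{4}$$
This estimates
$$z(w,b)=\mathbf e+\frac1R\sum_{m\in\mathcal R}\Phi_b(g^m(w)).$$

Define
$$r_0=\eta+\xi,\qquad r_1=(1+s)r_0,\qquad b_j=\frac{\sigma L_0}{2}e^{j\xi/2},\qquad J=\Big\lceil\frac2\xi\ln\frac{16}{\xi\sigma}\Big\rceil,$$
so that $b_{J-1}<8L_0/\xi\le b_J$. Write $\hat z_j$ for the result of a poll at $(w,b_j)$. We set $\hat z_J=0$ without polling. The server proceeds as follows.

1. Poll at $b_0$. If $\|\hat z_0\|\le r_1$, set $b=b_0$ and $(y,h)=\hat z_0$, and go to step 4.
2. Otherwise, bisect $\{0,\dots,J\}$. Keep an estimate of norm greater than $r_1$ at the lower endpoint and one of norm at most $r_1$ at the upper endpoint. This finds $j$ with $\|\hat z_j\|>r_1\ge\|\hat z_{j+1}\|$.
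3. Set $b=b_j$. Choose $(y,h)$ of norm exactly $r_1$ on the segment joining $\hat z_j$ and $\hat z_{j+1}$.
4. Return $\hat\theta=by/2$. Here $y\in\mathbb R^d$ and $h\in\mathbb R$.

The search needs no monotonicity and uses at most $K=1+\lceil\log_2J\rceil$ polls.

### C. FL Training Scheme

Put $\mu=s/(2L)$ and $\tau=\mu\sigma L_0/(4\sqrt d)$. Let $Q$ round each coordinate toward zero to a multiple of $\tau$.

> **Algorithm 1: FL with SteBit**
>
> Set $w_0=0$ and draw $TK$ cohorts of size $n$.
>
> For $t=0,\dots,T-1$:
>
> - **Server:** run the scale search at $w_t$, using a new cohort for each poll, and obtain $\hat\theta_t$.
> - **Polled client:** compute $g^m(w_t)$ and upload the bit (3).
> - **Server:** set $w_{t+1}=w_t-Q(\mu\hat\theta_t)$.
>
> Output $\hat w$ chosen uniformly from $w_0,\dots,w_{T-1}$.

We consider two schedules.

- In the **single-use** schedule, the cohorts are disjoint blocks of a uniformly random permutation of the clients. It requires $M\ge TKn$, and a client never answers twice.
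- In the **reuse** schedule, each cohort consists of $n$ independent uniform draws, each with its own $u$ and $\chi$. It works for every $M$.

The accuracy results below hold for both schedules. The server performs $O(d)$ operations per received bit.

## V. Theoretical Analysis

We first bound the error of a poll and convert it into a bound on $\hat\theta_t$. We then prove privacy, convergence, and optimality. Assumption 1 and inequality (1) are in force throughout.

### A. SteBit Aggregation

#### 1) Statistical Properties

An attacker chooses its bit but not the vector that the bit multiplies. Its influence therefore does not grow with the dimension. The following sharp-constant form of this observation from [5] is proved in Appendix B.

**Theorem 1.** Suppose that
$$n\ge\frac{805\,(2d+7)}{\kappa^2\xi^2}\ln\frac{129\,Td}{\xi\sigma}. \tag{5}$$
With probability at least $1-\sigma$, every poll made by Algorithm 1 satisfies
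$$\|\hat z-z(w,b)\|\le\eta+\xi/2,$$
whatever the Byzantine clients send.

#### 2) Byzantine Robustness

The next inequality is the main tool. It uses the fact that the errors in $y$ and $h$ share a single Euclidean budget.

**Lemma 2.** Let $x_1,\dots,x_R\in\mathbb R^d$ have mean $\bar x$ and mean squared norm $S_x$. If $(y,h)$ is within distance $r_0$ of $\mathbf e+\frac1R\sum_m\Phi_b(x_m)$, then
$$\Big\|\bar x-\frac{by}2\Big\|^2\le\frac{r_0+h}2\,S_x+\frac{b^2}4\,(r_0^2-h^2). \tag{6}$$

*Proof:* By rescaling, take $b=1$. For $v\in\mathbb R^d$, the vector $a_v=(2v,\|v\|^2-1)$ has norm $1+\|v\|^2$. For every $x$,
$$\begin{aligned}
\tfrac12\langle a_v,\mathbf e+\Phi_1(x)\rangle
&=\frac{2\langle v,x\rangle+(\|v\|^2-1)\|x\|^2}{1+\|x\|^2}\\
&=\|v\|^2-\frac{\|x-v\|^2}{1+\|x\|^2}\ \ge\ 2\langle v,x\rangle-\|x\|^2 .
\end{aligned}$$
Average over the $x_m$ and apply the Cauchy–Schwarz inequality to the error in $(y,h)$. This gives
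$$2\langle v,\bar x\rangle-S_x\le\langle v,y\rangle+\frac h2(\|v\|^2-1)+\frac{r_0}2(1+\|v\|^2).$$
Equivalently, for all $v$,
$$\frac{r_0+h}2\|v\|^2-2\Big\langle v,\bar x-\frac y2\Big\rangle+S_x+\frac{r_0-h}2\ge0 .$$
If $p\|v\|^2-2\langle v,q\rangle+p'\ge0$ for all $v$, then $\|q\|^2\le pp'$. This yields (6). ∎

The scale search is designed to make the last term of (6) at most a fixed fraction of $\|\hat\theta\|^2$.

**Theorem 2.** Let $\bar g$ and $S_g$ be the mean and mean squared norm of the regular directions $g^m(w_t)$. On the event of Theorem 1, every iteration satisfies
$$\|\bar g-\hat\theta_t\|^2\le\Big(1+\frac s2\Big)(\eta+\xi)S_g+\frac{\|\hat\theta_t\|^2}{(1+s)^2}+\frac{\sigma L_0^2}4. \tag{7}$$

*Proof:* Direct calculation gives
$$\|\mathbf e+\Phi_b(x)\|=\frac{2\|x\|}{\sqrt{b^2+\|x\|^2}},\qquad
\Big\|\frac{\partial\Phi_b(x)}{\partial\ln b}\Big\|=\frac{2b\|x\|}{b^2+\|x\|^2}\le1 .$$
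Since $\|g^m\|\le2L_0$, the first identity gives $\|z(w_t,b_J)\|\le\xi/2$. Thus $\hat z_J=0$ also obeys the bound of Theorem 1.

The second identity gives $\|z(w_t,b_{j+1})-z(w_t,b_j)\|\le\xi/2$. Both endpoints in step 3, and hence the whole segment, are therefore within $r_0$ of $z(w_t,b_j)$. So Lemma 2 applies in both branches of the search.

Since $h\le r_1$, the first term of (6) is at most $(1+s/2)r_0S_g$. If the search stops in step 1, then $r_0\le2$ bounds the second term by $b_0^2\le\sigma L_0^2/4$. Otherwise $\|y\|^2+h^2=r_1^2$, and
$$\frac{b^2}4(r_0^2-h^2)\le\frac{b^2}{4}\cdot\frac{r_1^2-h^2}{(1+s)^2}=\frac{\|\hat\theta_t\|^2}{(1+s)^2}.\qquad∎$$

### B. SteBit based FL

#### 1) Differential Privacy Guarantee

**Theorem 3.** Each upload is $(\epsilon,\delta)$-differentially private with respect to an arbitrary change of the client's data. With the single-use schedule, the whole protocol is $(\epsilon,\delta)$-locally private.

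*Proof:* For every query and every dataset, each value of $c^m$ has probability $(1\pm\kappa)/2$. By (2), we have $(1+\kappa)/2=e^\epsilon(1-\kappa)/2+\delta$. In the single-use schedule, the client sends nothing else. ∎

#### 2) Convergence Analysis

**Theorem 4.** Suppose that (5) holds, and put
$$\bar\eta=(1+s)^2(1+\nu)^2(\eta+\xi)+\frac{2\nu^2}s .$$
With probability at least $1-\sigma$,
$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(w_t)\|^2\le\frac{4L\Delta}{sT}+\sigma L_0^2+\frac{\bar\eta}T\sum_{t=0}^{T-1}S(w_t). \tag{8}$$
If Assumption 2 also holds and $\bar\eta B^2<1$, then on the same event
$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(w_t)\|^2\le\frac1{1-\bar\eta B^2}\Big(\frac{4L\Delta}{sT}+\sigma L_0^2+\bar\eta G^2\Big). \tag{9}$$

*Proof:* Work on the event of Theorem 1, and write $\nabla_t=\nabla F(w_t)$. By (1),
$$\|\bar g-\nabla_t\|^2\le\nu^2S(w_t),\qquad S_g\le(1+\nu)^2S(w_t).$$
Young's inequality and (7) give
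$$\begin{aligned}
\|\nabla_t-\hat\theta_t\|^2&\le(1+s)\|\bar g-\hat\theta_t\|^2+(1+1/s)\|\nabla_t-\bar g\|^2\\
&\le\bar\eta S(w_t)+\frac{\|\hat\theta_t\|^2}{1+s}+\frac{\sigma L_0^2}2 .
\end{aligned}$$

Rounding does not increase the length of a step, and it changes the step by at most $\tau\sqrt d=\mu\sigma L_0/4$. By smoothness and $L\mu=s/2$,
$$\begin{aligned}
F(w_{t+1})-F(w_t)&\le-\mu\langle\nabla_t,\hat\theta_t\rangle+\frac{L\mu^2}2\|\hat\theta_t\|^2+\frac{\mu\sigma L_0^2}4\\
&=-\frac\mu2\Big(\|\nabla_t\|^2+\big(1-\tfrac s2\big)\|\hat\theta_t\|^2-\|\nabla_t-\hat\theta_t\|^2-\frac{\sigma L_0^2}2\Big)\\
&\le-\frac\mu2\Big(\|\nabla_t\|^2-\bar\eta S(w_t)-\sigma L_0^2\Big).
\end{aligned}$$
The last step uses $1-s/2\ge1/(1+s)$. Summing over $t$ proves (8), and substituting Assumption 2 proves (9). ∎

The next corollary makes the cost explicit. The notation $\widetilde O$ hides logarithmic factors only.

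**Corollary 1.** Let Assumption 2 hold. Fix $0<\alpha\le L_0$, put $A=B^2+G^2/\alpha^2$, and suppose that $\Gamma=1-\eta A>0$. Take
$$s=\frac\Gamma{16},\quad \xi=\frac\Gamma{16A},\quad \nu\le\frac\Gamma{16\sqrt A},\quad \sigma\le\frac{\Gamma\alpha^2}{4L_0^2},\quad T=\Big\lceil\frac{256L\Delta}{\Gamma^2\alpha^2}\Big\rceil,$$
and let $n$ be the smallest integer satisfying (5). With probability at least $1-\sigma$, the average of $\|\nabla F(w_t)\|^2$ is at most $\alpha^2$. The total number of uploaded bits is at most
$$TKn=\widetilde O\left(\Big(1+\frac{L\Delta}{\alpha^2}\Big)\frac{dA^2}{\kappa^2\Gamma^4}\right), \tag{10}$$
and this many clients suffice for the single-use schedule.

If $G=0$ and Assumption 2 holds only where $\|\nabla F\|>\alpha$, as in [1], then with the same probability some iterate has $\|\nabla F(w_t)\|\le\alpha$.

*Proof:* Since $(1+\Gamma/16)^4\le1+5\Gamma/16$,
$$\bar\eta A\le\Big(1+\frac{5\Gamma}{16}\Big)\Big(1-\frac{15\Gamma}{16}\Big)+\frac\Gamma8\le1-\frac\Gamma2 .$$
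Let $V$ be the left side of (8). If $V>\alpha^2$, then $G^2+B^2V\le AV$. Hence (8) gives $V\le\Gamma\alpha^2/2+(1-\Gamma/2)V<V$, a contradiction.

For the last claim, suppose that every iterate has gradient norm greater than $\alpha$. Then the dissimilarity bound holds at every iterate, and the same contradiction follows. ∎

**Remark 1.** When $G=0$, Corollary 1 reaches every accuracy $\alpha$ under the single condition $\eta B^2<1$, provided that the local directions are accurate enough. This replaces the condition $\rho>0$ of [1, Thm. 4]. The expression in [1, App. C] satisfies $\rho\le1/\lambda-L_0B/(\alpha\bar\lambda)$. Since $B\ge1$ and $\bar\lambda<\lambda$, it is positive only if $\alpha>L_0$, in which case every point is already $\alpha$-stationary.

### C. Optimality

Call an instance *admissible* if it satisfies Assumptions 1 and 2 and has at most $\beta M$ Byzantine clients. Define
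$$\mathcal E_M=\inf\sup\ \mathbb E\|\nabla F(\hat w)\|^2 .$$
The infimum is over all $(\epsilon,\delta)$-locally private protocols for $M$ clients. The supremum is over admissible instances and attacks. All other parameters stay fixed as $M$ grows.

**Theorem 5.** Let $d\ge1$, $\eta_1=\min\{\eta,1\}$, and $C=\min\{\eta_1^2L_0^2/9,\ 2\eta_1L\Delta\}$. Put
$$\beta^\star=\frac\kappa{\kappa+B^2}.$$

1. If $\beta<\beta^\star$, define
$$\mathcal E^\star=\frac{\eta G^2}{1-\eta B^2}=\frac{\beta G^2}{\kappa(1-\beta)-\beta B^2}.$$
Then
$$\min\{\mathcal E^\star,C\}\le\liminf_{M\to\infty}\mathcal E_M\le\limsup_{M\to\infty}\mathcal E_M\le\mathcal E^\star .$$
In particular, $\mathcal E_M\to\mathcal E^\star$ whenever $C\ge\mathcal E^\star$. Single-use SteBit attains the upper bound with parameters that do not depend on $G$ or $B$.
2. If $\beta>\beta^\star$, then $\liminf_M\mathcal E_M\ge C>0$, even when $G=0$.

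Thus $\beta^\star$ is the breakdown point. Below it, the limiting error is bounded independently of $L_0$ and $\Delta$. Above it, the error grows without bound as they increase.

*Proof of the upper bound:* The condition $\beta<\beta^\star$ is equivalent to $\eta B^2<1$. Use exact gradients, $s=\xi=\sigma=M^{-1/8}$, $T=\lceil M^{1/4}\rceil$, and the smallest $n$ satisfying (5). Then $TKn=\widetilde O(M^{1/2})\le M$ for large $M$. Moreover, $\bar\eta\to\eta$ and $sT\to\infty$. The failure event adds at most $\sigma L_0^2$ to the expectation, so (9) proves the bound. ∎

The lower bounds are proved in Appendix C, using losses that are individually convex and $L$-smooth. The next result, proved in Appendix D, concerns finite $M$.

**Theorem 6.** Let $\delta=0$, $\alpha>0$, and $A=B^2+G^2/\alpha^2$. Suppose that $L_0\ge4\alpha A$, $L\Delta\ge2048\alpha^2$, and $M\ge A$. If an $(\epsilon,0)$-locally private protocol achieves $\mathbb E\|\nabla F(\hat w)\|^2\le\alpha^2$ on every admissible instance without Byzantine clients, then
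$$M\ge\frac{\ln2}{2^{14}}\cdot\frac{dA^2}{(e^\epsilon-1)^2}.$$

For $\epsilon\le1$ and fixed $\Gamma$ and $L\Delta/\alpha^2$, this matches (10) up to logarithmic factors.

### D. Discussion on Privacy Accounting

Theorem 5 shows that privacy acts by discounting the regular population from $1-\beta$ to $\kappa(1-\beta)$. For example, take $B^2=4$, $\epsilon=1$, and $\delta=0$. Privacy lowers the breakdown point from $0.2$ to about $0.104$. At $\beta=0.05$, it raises the floor from about $0.067G^2$ to about $0.209G^2$.

This cost disappears if privacy is counted per upload, as in [1]. Use the reuse schedule, and let a polled client send its sign in $k$ separate uploads with independent flips, where $k$ is odd. Each upload remains $(\epsilon,\delta)$-private. By Hoeffding's inequality, the majority of these bits has the form (3) with $\kappa$ replaced by some $\kappa_k\ge1-2e^{-k\kappa^2/2}$.

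Corollary 1 then applies with $\kappa_k$. Under the privacy accounting and dissimilarity assumption of [1], the Byzantine floor can therefore be removed for every $M$ and every $\beta<1/(1+B^2)$. No larger threshold is possible even without privacy [4].

## VI. Conclusion

This paper determines the asymptotic error floor and the breakdown point of locally private, Byzantine-robust FL, including their constants. One bit per client attains both, and neither longer messages nor further interaction can improve them. The same scheme applies to regularized personalized models.

Several questions remain. We have not shown that the factors $L\Delta/\alpha^2$ and $\Gamma^{-4}$ in (10) are necessary. The exact limit is not determined when $\beta=\beta^\star$ or $C<\mathcal E^\star$. Record-level privacy with small sensitivity may allow a lower floor. Finally, the analysis requires the Byzantine set to be chosen before the cohorts are drawn, and we report no experiments.

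## Appendix A: Proof of Lemma 1

The function $H_m(\cdot;w)$ is $\bar\lambda$-strongly convex, and its gradient at $w$ is $\nabla f_m(w)$. Hence
$$\|w^m-w\|\le(1+\gamma)\|\nabla f_m(w)\|/\bar\lambda .$$
Part 1 now follows from $g^m(w)=\nabla f_m(w^m)-\nabla_vH_m(w^m;w)$ and smoothness.

Let $v(w)$ be the exact minimizer of $H_m(\cdot;w)$. Then
$$\nabla\tilde f_m(w)=\lambda(w-v(w))=\nabla f_m(v(w)).$$
The map $\nabla f_m+\lambda I$ is $\bar\lambda$-strongly monotone, so $v$ is $(\lambda/\bar\lambda)$-Lipschitz. This gives the Lipschitz and smoothness constants in part 2. Finally,
$$\|g^m(w)-\nabla\tilde f_m(w)\|=\lambda\|w^m-v(w)\|\le\frac{\lambda\gamma}{\bar\lambda}\|\nabla f_m(w)\|\le\frac{\lambda\gamma}{\bar\lambda}\Big(1+\frac L\lambda\Big)\|\nabla\tilde f_m(w)\|.\qquad∎$$

## Appendix B: Proof of Theorem 1

We take a union bound over all queries that could ever be made. This removes the dependence between the iterates and the cohorts.

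*Counting.* Put $X=129Td/(\xi\sigma)$. The search always returns $b<8L_0/\xi$ and $\|y\|\le r_1\le4$, so $\|\hat\theta_t\|\le16L_0/\xi$. Each coordinate of $w_t/\tau$ is therefore an integer of magnitude at most $64T\sqrt d/(\xi\sigma)$. All iterates lie in a fixed set of at most $X^d$ points.

Fix a $(\xi/2)$-net of the unit sphere of $\mathbb R^{d+1}$ with at most $(1+4/\xi)^{d+1}\le X^{d+1}$ points. We have $T\le X$ and $K\le J\le X^2$. Thus there are at most $X^{2d+6}$ choices of a cohort index, a model $w$, a polled scale $b$, and a net point $v$. Fix one such choice.

*Mean.* Define
$$Y_m=\begin{cases}c^m\langle u^m,v\rangle,&m\in\mathcal R,\\ |\langle u^m,v\rangle|,&m\in\mathcal B,\end{cases}$$
where $c^m$ is given by (3) at the fixed query. For every choice of Byzantine bits, the sum in (4) has inner product with $v$ at most $\sum_{\text{cohort}}Y_m$.

Let $Y=Y_m$ for a uniformly random client $m$. Put
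$$\varphi=z(w,b)-\mathbf e,\qquad \beta'=|\mathcal B|/M,\qquad c_0=\frac{\sqrt{\pi/2}}{(1-\beta)\kappa}.$$
For a unit vector $x$, we have $\mathbb E[u\operatorname{sign}\langle u,x\rangle]=\sqrt{2/\pi}\,x$. Since $\|\varphi\|\le1$ and $\kappa\le1$,
$$c_0\,\mathbb EY=\langle v,\varphi\rangle+\frac{(\beta-\beta')\kappa\langle v,\varphi\rangle+\beta'}{(1-\beta)\kappa}\le\langle v,\varphi\rangle+\eta .$$

*Concentration.* Let $Y'$ be an independent copy of $Y$, and let $\iota$ be an independent uniform sign. The variable $|Y|$ is distributed as $|\mathcal N(0,1)|$, so $\iota Y$ is standard normal. Jensen's inequality and convexity give
$$\mathbb Ee^{\vartheta(Y-\mathbb EY)}\le\mathbb Ee^{\vartheta\iota(Y-Y')}\le\mathbb Ee^{2\vartheta\iota Y}=e^{2\vartheta^2}.$$

In the reuse schedule, the moment generating function of $\sum_{\text{cohort}}Y_m$ equals $(\mathbb Ee^{\vartheta Y})^n$. In the single-use schedule, the cohort is a uniform $n$-subset. Maclaurin's inequality, applied to the numbers $\mathbb Ee^{\vartheta Y_m}$, gives the same expression as an upper bound. Chernoff's bound and $\beta<1/2$ now yield
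$$\mathbb P\Big(\frac1n\sum_{\text{cohort}}Y_m-\mathbb EY>\frac\xi{4c_0}\Big)\le\exp\Big(-\frac{n\xi^2}{128c_0^2}\Big)\le\exp\Big(-\frac{n\kappa^2\xi^2}{256\pi}\Big)\le X^{-(2d+7)} .$$

*Conclusion.* With probability at least $1-1/X\ge1-\sigma$, every possible poll has $\langle v,\hat z-z\rangle\le\eta+\xi/4$ for every net point $v$. Some net point satisfies $\langle v,\hat z-z\rangle\ge(1-\xi^2/8)\|\hat z-z\|$. Since $\eta<1$ and $\xi\le1$,
$$\|\hat z-z\|\le\frac{\eta+\xi/4}{1-\xi^2/8}\le\eta+\frac\xi2 .\qquad∎$$

## Appendix C: Proof of the Lower Bounds in Theorem 5

Condition on the public randomness and the server's coins. A conversation with one client is a sequence $\omega=(q_1,c_1,\dots,q_k,c_k)$ of queries and replies. A *strategy* is a nonnegative function $P$ on conversations such that
$$P(\varnothing)=1,\qquad \sum_cP(\omega,q,c)=P(\omega)\quad\text{for every incomplete }\omega\text{ and every }q.$$
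Here $P(\omega)$ is the probability of giving the listed replies to the listed queries. A client can carry out any strategy by replying $c$ with probability $P(\omega,q,c)/P(\omega)$.

When clients use independent coins, the probability of a transcript consistent with the server is the product of their strategy values. The law of the output is therefore linear in each client's strategy.

The following lemma is a special case of the decompositions in [16], [17]. We include a direct proof.

**Lemma 3.** Let $P_+$ and $P_-$ be the strategies of an $(\epsilon,\delta)$-locally private client under two losses. There are strategies $U_+$ and $U_-$ with
$$P_+-P_-=\kappa(U_+-U_-).$$

*Proof:* Fix a querying rule and an event $\mathcal O$. Add the inequalities
$$\mathbb P_+(\mathcal O)\le e^\epsilon\mathbb P_-(\mathcal O)+\delta,\qquad \mathbb P_-(\mathcal O^c)\le e^\epsilon\mathbb P_+(\mathcal O^c)+\delta .$$
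This gives $\mathbb P_+(\mathcal O)-\mathbb P_-(\mathcal O)\le\kappa$.

Put $D=P_+-P_-$. Define $V=\max\{D,0\}$ on complete conversations, and $V(\omega)=\sup_q\sum_cV(\omega,q,c)$ on the others. Backward induction shows that $V\ge\max\{D,0\}$ everywhere. It also shows that $V(\varnothing)$ is the supremum of the total variation distance over querying rules. Hence $V(\varnothing)\le\kappa$.

Fix a default reply $c_*$. Define $W(\varnothing)=\kappa$ and
$$W(\omega,q,c)=V(\omega,q,c)+\mathbb 1\{c=c_*\}\Big(W(\omega)-\sum_{c'}V(\omega,q,c')\Big).$$
Forward induction gives $W\ge V$ and $\sum_cW(\omega,q,c)=W(\omega)$. Thus $U_+=W/\kappa$ and $U_-=(W-D)/\kappa$ are the required strategies. ∎

*Parameters.* There is nothing to prove if the claimed lower bound is zero. Otherwise, take $a>0$ with $a^2$ strictly below that bound. We choose $p\in(0,1]$ such that
$$p<\eta,\qquad 3a/p<L_0,\qquad a^2<2pL\Delta, \tag{11}$$
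together with a number $\vartheta\in[0,1]$. Write $k=(1-p)/p$.

- If $\eta B^2<1$, take $p$ close enough to $\eta$ that (11) holds and $(1/p-B^2)a^2<G^2$. Put $\vartheta=(B^2-1)/k$.
- If $\eta B^2>1$, put $\vartheta=1$. Take $p=1$ when $\eta>1$. Otherwise, take $p\in(1/B^2,\eta)$ close enough to $\eta$ that (11) holds.

*Losses.* Let $\ell=a/(pL)$. Let $\psi(w)$ be the first coordinate of $w/\ell$, clipped to $[-2,2]$. We use three losses that depend only on the first coordinate, with derivatives
$$f_0'=(1-\vartheta)a\psi,\qquad f_\pm'=(1-\vartheta)a\psi+\frac ap(\vartheta\psi\pm1).$$
They are convex, $L$-smooth, and $(3a/p)$-Lipschitz.

Suppose that a fraction $\hat p$ of the regular clients hold $f_\pm$ and the others hold $f_0$. When $\hat p=p$, the objective has derivative
$$F_\pm'=a(\psi\pm1).$$
Its minimum occurs at $\psi=\mp1$, and its initial gap is $a^2/(2pL)<\Delta$. For $\hat p$ near $p$, the minimizer stays inside the unclipped interval and the gap varies continuously. Hence Assumption 1 holds for all $\hat p$ near $p$.

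We next check Assumption 2. In the first case, at $\hat p=p$, convexity of the square gives
$$\begin{aligned}
S-(F_\pm')^2=ka^2(\vartheta\psi\pm1)^2&\le k\vartheta(F_\pm')^2+k(1-\vartheta)a^2\\
&=(B^2-1)(F_\pm')^2+(1/p-B^2)a^2 .
\end{aligned}$$
The last term is strictly less than $G^2$, and all gradients are bounded. Assumption 2 therefore holds for all $\hat p$ near $p$.

In the second case, $f_0'=0$, so $S=\|\nabla F\|^2/\hat p$. Assumption 2 then holds with $G=0$ whenever $\hat p\ge1/B^2$.

*Two indistinguishable systems.* Put $\beta_0=p\kappa/(1+p\kappa)$. Since $p<\eta$, we have $\beta_0<\beta$. For each client, let $P_0$ and $P_\pm$ be its strategies under $f_0$ and $f_\pm$, and take $U_\pm$ from Lemma 3. In system $\pm$, each client independently

- is regular with loss $f_0$, with probability $(1-\beta_0)(1-p)$;
- is regular with loss $f_\pm$, with probability $(1-\beta_0)p$;
- is Byzantine and follows $U_\mp$, with probability $\beta_0$.

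The client's averaged strategies in the two systems differ by
$$(1-\beta_0)p(P_+-P_-)-\beta_0(U_+-U_-)=0 .$$
Thus $\hat w$ has the same law in both systems. At every point,
$$\tfrac12\big((F_+')^2+(F_-')^2\big)=a^2(\psi^2+1)\ge a^2 .$$
So in at least one system, $\mathbb E\,F_\pm'(\hat w)^2\ge a^2$.

As $M\to\infty$, the Byzantine fraction tends to $\beta_0$ and $\hat p$ tends to $p$ in probability. If $p=1$, then $\hat p=1$ exactly. The sampled instance is therefore admissible with probability tending to one. All gradients are bounded, and $\|\nabla F\|^2$ differs from $(F_\pm')^2$ by $O(|\hat p-p|)$ uniformly in $w$.

Consequently, some admissible instance and attack give expected error at least $a^2-o(1)$, where the $o(1)$ term does not depend on the protocol. Letting $a^2$ increase to the claimed bound completes the proof. ∎

## Appendix D: Proof of Theorem 6

Put $p=\min\{1,128/A\}$, $a=4\alpha/p$, and $\ell=8\alpha/L$. Note that $a\le4\alpha A\le L_0$. By a volume argument, the ball of radius $32\ell$ about the origin contains at least $16^d$ points at pairwise distances greater than $2\ell$. Draw $x$ uniformly from these points. Let $f_x$ be the Huber loss with
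$$\nabla f_x(w)=a\,\frac{w-x}{\max\{\ell,\|w-x\|\}}.$$
Each client independently holds $f_x$ with probability $p$ and the zero loss otherwise. Let $\hat p$ be the fraction holding $f_x$.

*Admissibility.* Since $M\ge A$, Chebyshev's inequality gives $\hat p\in[p/2,2p]$ with probability at least $31/32$. On this event, $\|\nabla F\|\le8\alpha$, the function $F$ is $L$-smooth, and its initial gap is at most $256\alpha\ell\le\Delta$. Assumption 2 is immediate if $p=1$. If $p<1$, then
$$S=\frac{\|\nabla F\|^2}{\hat p}\le\frac A{64}\|\nabla F\|^2\le G^2+B^2\|\nabla F\|^2 .$$

*Information required.* On the same event, $\|\nabla F(w)\|\ge2\alpha$ whenever $\|w-x\|>\ell$. By Markov's inequality, the packing point nearest to $\hat w$ differs from $x$ with probability at most $1/4+1/32<1/2$. Let $I$ be the mutual information between $x$ and the server's view. Fano's inequality gives
$$I\ge\tfrac12\ln16^d-\ln2\ge d\ln2 .$$

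*Information available.* Condition on the public randomness and the server's coins, which are independent of $x$. Let $\mathbb Q_x$ be the law of the transcript given $x$, and let $\mathbb Q_{\rm ref}$ be its law when all losses are zero. By the product form in Appendix C,
$$\frac{d\mathbb Q_x}{d\mathbb Q_{\rm ref}}=\prod_{m=1}^MZ_m,\qquad Z_m=1+p(\Lambda_m-1).$$
Here $\Lambda_m\in[e^{-\epsilon},e^\epsilon]$ is the likelihood ratio of client $m$'s conversation under $f_x$ and under the zero loss.

Dividing $\mathbb Q_x$ by $Z_m$ gives the transcript law in which client $m$ always holds the zero loss. Hence $\mathbb E_{\mathbb Q_x}[1/Z_m]=1$. Using $\ln Z_m\le Z_m-1$ and $Z_m\ge\min\{1,\Lambda_m\}$, we obtain
$$\mathbb E_{\mathbb Q_x}\ln Z_m\le\mathbb E_{\mathbb Q_x}\frac{(Z_m-1)^2}{Z_m}\le p^2(e^\epsilon-1)^2 .$$

Thus $\mathrm{KL}(\mathbb Q_x\|\mathbb Q_{\rm ref})\le Mp^2(e^\epsilon-1)^2$ for every $x$, and the same bound holds for $I$. Combining it with $I\ge d\ln2$ and $p\le128/A$ proves the theorem. ∎
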